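# One-Layer Transformers Provably Need Quadratic Rank to Retrieve K Nearest Neighbors in Order with Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-Thought (CoT) lets a shallow transformer work through its context one token at a time, provided that it can ignore the tokens it has already used. Wu and Cao (2026) showed that a one-layer, single-head transformer learns in-context $K$-nearest-neighbor ($K$-NN) prediction in this way, selecting and masking one neighbor per step. Their model uses $N+1$ positional dimensions for a context of length $N$. We determine how far this can be reduced. Let $r$ be the rank of the positional part of the attention matrix. We first show that driving the retrieval error to zero requires $r\ge N-1$. We then prove a sharp birthday law for long contexts: on uniform data, if $K/\sqrt r\to\tau$, the best probability of retrieving the $K$ neighbors in order tends to $e^{-\tau^2/4}$. The impossibility results hold for all weights and all positional encodings, under hard attention or teacher forcing. An explicit transformer attains the limit. The model trained by Wu and Cao, when given hashed encodings at test time, attains $e^{-\tau^2/2}$ at every context length. Finally, the smallest teacher-forced loss of a softmax layer is of order $K^2/r$.

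## 1 Introduction

Intermediate reasoning steps increase what a transformer can compute (Feng et al., 2023; Merrill and Sabharwal, 2024), and in several stylized settings gradient descent provably learns to use them (Huang et al., 2025). Many such computations need a basic form of bookkeeping. After using a token, the model must exclude it and attend to the best token that remains.

Wu and Cao (2026) isolate this mechanism in the in-context $K$-NN problem. Their transformer adds the positional encoding of each retrieved neighbor to its state, and a negative attention coefficient then masks that neighbor. They prove that gradient descent finds these weights. The encodings, however, are mutually orthogonal. The width is therefore $N+d+2$ for $N$ points in $\mathbb R^d$, and the context length is fixed in advance. By comparison, $1$-NN needs only width $d+2$ (Li et al., 2024), and attention can *select* any $K$ given tokens with $O(K\log N)$ positional dimensions (Sanford et al., 2023; Wang et al., 2024).

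We show that *masking* $K$ tokens is more expensive than selecting them. A mask must lower the logits of the retrieved tokens by a large amount, while moving the other logits by less than the small gaps between them. We find the exact asymptotic price of this requirement.

**Contributions.** Our results concern the positional rank $r$, which is at most the positional dimension and at most the rank of the attention matrix.

- Vanishing error requires $r\ge N-1$, already for the second neighbor (Proposition 3.3). For exact retrieval, the construction of Wu and Cao is thus within two dimensions of optimal.
- Once a small error is allowed, the dependence on $N$ disappears. We construct a transformer that succeeds with probability about $e^{-K^2/4r}$ at every context length (Theorem 4.1). The weights learned in Wu and Cao's training theorem achieve about $e^{-K^2/2r}$ (Proposition 4.2).
- For long contexts and $r\ge K+\sqrt d$, the success probability is at most $e^{-\Omega(K^2/r)}$, and every softmax layer has teacher-forced loss $\Omega(K^2/r)$ (Theorem 5.1).
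- The constant $1/4$ is optimal (Theorem 5.2). Consequently, no choice of weights or encodings saves more than an asymptotic factor of two in rank over the trained model.

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_j$ for the standard basis vectors, and $\binom n{\le a}=\sum_{j\le a}\binom nj$, which is at most $(en/a)^a$ for $0<a\le n$. The symbol $\preceq$ denotes the positive semidefinite order. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

## 2 Related Work

**In-context nearest neighbors.** Li et al. (2024) proved that one softmax layer learns $1$-NN. The closest work to ours is Wu and Cao (2026), whose architecture, rollout argument and training theorem we use. Sequential masking also appears in the differentiable $K$-NN layer of Plötz and Roth (2018). We know of no earlier lower bound on the rank needed for masking.

**Rank and dimension of attention.** Amsel et al. (2024) showed that heads of rank well below $d$ are poor at finding the single nearest neighbor. Our bounds concern an additional rank that grows with $K$, even when $d=2$. Weller et al. (2025) and Agarwal et al. (2026) bound the dimension of inner-product retrieval through sign-rank. Sanford et al. (2023) select arbitrary $K$-sets in dimension $O(K)$ at unbounded precision. Our quadratic bound also allows unbounded precision, so it does not come from the difficulty of separating a set from its complement.

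**Hashing and sampling.** Storing a set approximately by hashing goes back to Bloom (1970), and Guo et al. (2026) use hashed positions for copying. Our lower bounds borrow several classical tools:

- maximum-volume bases (Awerbuch and Kleinberg, 2004);
- sample compression (Littlestone and Warmuth, 1986);
- random samples that miss a small set (Clarkson and Shor, 1989);
- determinant potentials (Abbasi-Yadkori et al., 2011).

Removing bases one after another parallels the forest decomposition of Nagamochi and Ibaraki (1992). Our masking lemmas are real-valued, approximate relatives of the bounds on low-weight codewords in Khanna et al. (2024).

## 3 Preliminaries

This section fixes the problem and the model, and gives a first negative result.

### 3.1 K-Nearest Neighbor Problem

An instance consists of points $x_1,\dots,x_N,x_q\in\mathbb S^{d-1}$, where $d\ge2$, and labels $y_i\in\{\pm1\}$. The permutation $\pi$ lists the context points by increasing distance to $x_q$, and we assume that these distances are distinct. The $K$-NN prediction is the sign of $\sum_{j\le K}y_{\pi(j)}$. All our lower bounds use the basic training distribution of Wu and Cao.

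**Assumption 3.1.** The points are uniform on $\mathbb S^{d-1}$, the labels are uniform on $\{\pm1\}$, and all of them are independent.

### 3.2 Transformer Architecture

**Positional encodings.** We allow $p_1,\dots,p_{N+1}\in\mathbb R^{d_p}$ to have any dimension and any joint law that is independent of the instance. Wu and Cao use a randomly signed and permuted basis of $\mathbb R^{N+1}$.

**Embeddings.** The context tokens and the ideal reasoning states are the columns

$$h_i=(x_i,y_i,p_i),\qquad q^{(k)}=\Big(x_q,\ \sum_{j\le k}y_{\pi(j)},\ p_{N+1}+\sum_{j\le k}p_{\pi(j)}\Big).$$

We set $Z^{(k)}=[h_1,\dots,h_N,q^{(0)},\dots,q^{(k)}]$.

**One-layer transformer.** With parameters $\theta=(V,W)$ and a column-wise softmax,

$$\mathrm{TF}(Z,\theta)=Z+VZ\,\mathrm{softmax}(Z^\top WZ).$$

The *positional rank* is the rank of the last $d_p$ rows of $W$. The *free-running* model starts from $Z^{(0)}$ and repeatedly appends its last output column, producing $\hat q^{(1)},\hat q^{(2)},\dots$. The *teacher-forced loss* is

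$$\mathcal L_K(\theta)=\frac12\sum_{k=0}^{K-1}\mathbb E\big\|\mathrm{TF}(Z^{(k)},\theta)_{:,-1}-q^{(k+1)}\big\|^2 .$$

Wu and Cao train on $\mathcal L_1$.

Our bounds on retrieval apply to a larger class of models. Let $\mathcal F_k$ be the $\sigma$-field generated by $x_q$, all the encodings, and $(\pi(j),x_{\pi(j)},y_{\pi(j)})_{j\le k}$.

**Definition 3.2 (Retrieval chain).** A *rank-$r$ chain* is a sequence of logits

$$\sigma_k(i)=\langle a_k,x_i\rangle+b_ky_i+\langle z_k,p_i\rangle,\qquad 0\le k<K,$$

where $(a_k,b_k,z_k)$ is $\mathcal F_k$-measurable and every $z_k$ lies in one fixed subspace of dimension at most $r$. Step $k+1$ is *correct* if $\pi(k+1)$ is the unique maximizer of $\sigma_k$ on $[N]$. The chain *succeeds* if all $K$ steps are correct. We write $P^*(K,r,N,d)$ for the supremum of the success probability under Assumption 3.1, over all encodings and all rank-$r$ chains.

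A teacher-forced transformer gives the chain $(a_k,b_k,z_k)=Wq^{(k)}$. The definition also covers free-running hard attention with an arbitrary feed-forward block and memory, because until its first error such a model has read only the earlier neighbors.

**Proposition 3.3.** Suppose Assumption 3.1 holds, $N\ge100$, $2\le K\le N$ and $r\le N-2$. Then every rank-$r$ chain fails with probability at least $c/(N(N+\sqrt d))$. The same quantity is a lower bound on $\mathcal L_K(\theta)$ for every transformer of positional rank at most $r$.

The proof is in Appendix D. The bound does not depend on the weights, so sharper attention cannot remove it. Any substantially narrower model must therefore accept some error.

## 4 Construction of Transformers

Fix integers $r\ge2$ and $L\ge1$, and a number $\Lambda>1$. Give each context token a uniform *bucket* $\kappa_i\in[r-1]$ and a uniform *level* $\nu_i\in[L]$, all independent. Define

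$$p_i=\big(\Lambda^{\nu_i}e_{\kappa_i},\ \Lambda^{-\nu_i}e_{\kappa_i},\ 0\big)\in\mathbb R^{2r-1},\qquad p_{N+1}=(0,0,1),$$

$$V=\mathrm{diag}(0_{d\times d},1,I),\qquad W=\alpha\,\mathrm{diag}(I_d,0,-3G),\qquad G=\begin{bmatrix}0&I_{r-1}&0\\0&0&0\\0&0&1\end{bmatrix}.$$

The positional rank is $r$, and no parameter depends on $N$.

**Theorem 4.1.** Let $K\le N$, $K<r-1$, $0<\gamma\le1$ and $\Lambda\ge6K/\gamma$. Fix any instance with $\langle x_{\pi(k)}-x_{\pi(k+1)},x_q\rangle\ge\gamma$ for all $k\le\min\{K,N-1\}$. With probability at least

$$\exp\Big(-\frac{(1+1/L)K^2}{4(r-1-K)}\Big)$$

over the encodings, the teacher-forced chain succeeds for every $\alpha>0$, and $\hat q^{(k)}\to q^{(k)}$ for all $k\le K$ as $\alpha\to\infty$.

The proof is in Appendix A. On this event, the free-running model with large $\alpha$ returns the $K$-NN prediction whenever the vote is not tied.

**Key intuition.** With one level, retrieving a token masks its whole bucket. The chain then fails when two of the top $K$ tokens share a bucket, which is the birthday problem. With many levels, each mask is scaled to be just strong enough for its own token. It barely affects tokens of lower level in the same bucket, so almost half of the collisions become harmless.

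**Training and testing.** Plain hashing needs no new training analysis. We use the following result of Wu and Cao (2026, Section 5, with the constants of their Appendix D). Take context length $N_0\ge100\sqrt d$, their encodings, Assumption 3.1, and $V=\mathrm{diag}(0,1,I)$. Then gradient descent on $\mathcal L_1$ from $W=0$, with step size $0<\eta\le1/(840(N_0+1)^2)$, yields

$$W^{(t)}=\mathrm{diag}(\alpha^{(t)}I_d,0,\beta^{(t)}I_{N_0+1}),\qquad \alpha^{(t)}\to\infty,\qquad \beta^{(t)}/\alpha^{(t)}\to-2 .$$

**Proposition 4.2.** Apply this trained model to a context of any length $N$, using $p_{N+1}=e_{N_0+1}$ and $p_i=e_{\kappa_i}$ with independent uniform $\kappa_i\in[N_0]$. Let $K\le\min\{N,N_0\}$.

1. For every instance whose distances to $x_q$ are less than $2$, with probability at least $\prod_{k<K}(1-k/N_0)$ we have $\hat q^{(k)}\to q^{(k)}$ for all $k\le K$ as $t\to\infty$.
2. Under Assumption 3.1, $\limsup_{t\to\infty}\mathcal L_K(\theta^{(t)})\le3K^2/(2N_0)$.

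The proof is also in Appendix A.

## 5 Lower Bounds and Optimality of the Construction

We now show that no other encoding does better. The first result holds at finite sizes.

**Theorem 5.1.** Suppose Assumption 3.1 holds, $K\ge2$ and $N\ge C(r+K)$. Put $\chi=K^2/(r+\sqrt d+K)$. Then

1. $P^*(K,r,N,d)\le e^{-c\chi}$;
2. $\mathcal L_K(\theta)\ge c\chi$ for all encodings, all $V$, and all $W$ of positional rank at most $r$.

The proof is in Appendix D. Part 2 concerns only the outputs of the softmax layer and assumes nothing about where it attends. It matches Proposition 4.2 up to a constant when $r>K+100\sqrt d$.

Appendix D also derives the following consequence. For all $2\le K\le N$ and all $\varepsilon$ below an absolute constant, failure probability at most $\varepsilon$ requires

$$r+\sqrt d=\Omega\big(\min\{N,\ K^2/\varepsilon\}\big).\tag{1}$$

Conversely, rank $O(\min\{N,K^2/\varepsilon\})$ suffices, by Theorem 4.1 and the construction of Wu and Cao. Our main theorem identifies the leading constant.

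**Theorem 5.2 (Birthday law).** Let $r\to\infty$ with $K/\sqrt r\to\tau\in(0,\infty)$, $N/r\to\infty$ and $d/r\to0$. Then

$$P^*(K,r,N,d)\longrightarrow e^{-\tau^2/4}.$$

The proof is in Appendix E. In this regime, success probability $1-\varepsilon$ for a fixed $\varepsilon\in(0,1)$ costs rank $(1+o(1))K^2/(4\log\frac1{1-\varepsilon})$. The product in Proposition 4.2 tends to $e^{-\tau^2/2}$, so the trained model reaches the same success probability with twice the rank.

## 6 Proof Sketch

We first show that an accurate step produces a linear function that is large on the retrieved tokens and nearly zero on most others. We then show that such a function must also be large on a definite fraction of the others. The lemmas below are proved in Appendices B and C.

Write $x_i=u(w_i)x_q+\rho(w_i)\xi_i$. Here $w_i$ is the normalized measure of the cap around $x_q$ whose boundary contains $x_i$, and $u,\rho$ are the cosine and sine of its angle. Given $x_q$, the $w_i$ are uniform on $[0,1]$, the $\xi_i$ are uniform unit vectors in $x_q^\perp$, and all are independent. The permutation $\pi$ is uniform, and is independent of the encodings and of the sorted values $w_{\pi(j)}$.

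Let $N\ge100$ and $1\le k\le N/2$. Put $t_k=w_{\pi(k)}$ and $I_j=(t_k+\frac{j-1}N,\,t_k+\frac jN]$. Given $\mathcal F_k$, the unretrieved $w_i$ are independent and uniform on $(t_k,1]$.

Let $E_k$ be the event that two of them lie in $I_2$ and the rest lie beyond $I_3$. If $t_k\le1/8$, then with $f=1/(N(1-t_k))$,

$$\mathbb P(E_k\mid\mathcal F_k)=\tbinom{N-k}2f^2(1-3f)^{N-k-2}\ge c_0:=10^{-3}.$$

Let $\mathrm{Err}_k\in\mathcal F_{k+2}$ be the event that $\sigma_k(\pi(k+1))\le\sigma_k(\pi(j))$ for some $j\in[k+2]\setminus\{k+1\}$. Define $\delta_k=\mathbb P(\mathrm{Err}_k\mid\mathcal F_k,E_k)$, so that

$$\mathbb P(\mathrm{Err}_k\mid\mathcal F_k)\ge c_0\delta_k\quad\text{when }t_k\le1/8.\tag{2}$$

Set $m=r+1$. Let $v_i\in\mathbb R^m$ consist of a constant $1$ and the projection of $p_i$ onto the subspace in Definition 3.2. Call $g:[N]\to\mathbb R$ *linear* if $g(i)$ is a linear function of $v_i$, and put

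$$\mathrm{cost}_k(g)=\frac1{N-k}\sum_{j>k}\min\{|g(\pi(j))|,1\}.$$

**Lemma 6.1.** If $t_k\le1/8$ and $\delta_k\le1/4000$, there is an $\mathcal F_k$-measurable linear $g$ with the following properties.

1. $\mathrm{cost}_k(g)\le192\delta_k$.
2. $g(\pi(j))\ge\frac12\big(1+N(t_k-w_{\pi(j)})\big)-4000\sqrt d\,\delta_k$ for all $j\le k$.
3. If $1/N\le t_k\le w_i\le w_{i'}\le2t_k$ and $\sigma_k(i)>\sigma_k(i')$, then $g(i)-g(i')\le2N(w_{i'}-w_i)+8000\sqrt d\,\delta_k$.

The function $g$ is the positional penalty, measured in units of a typical gap between neighbors. The next lemma connects $\delta_k$ to the output of a softmax layer.

**Lemma 6.2.** Consider the chain $Wq^{(k)}$ of any transformer, and let $\mathsf e_k$ be the label coordinate of $\mathrm{TF}(Z^{(k)},\theta)_{:,-1}-q^{(k+1)}$. If $t_k\le1/8$, then $\mathbb P(|\mathsf e_k|>1/4\mid\mathcal F_k)\ge c_0\delta_k/6$.

The remaining two lemmas concern arbitrary fixed vectors $v_1,\dots,v_N\in\mathbb R^m$ and a uniform permutation $\pi$.

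**Lemma 6.3.** There is an absolute integer $C_0$ such that the following holds for $1\le s\le k$, $N\ge k+C_0(m+s)$ and $0<\zeta\le1$. With probability at least $1-100^{-s}$, every linear $g$ with $|g(\pi(j))|\ge\zeta s$ for all $j\le s$ satisfies

$$\mathrm{cost}_k(g)>\frac{\zeta s}{4C_0(m+s)}.$$

**Lemma 6.4.** Fix $\varepsilon\in(0,1)$ and $M\ge1$. Let $k\to\infty$, $k/m\to0$ and $N/m\to\infty$, and put $s=k-\lceil k^{7/8}\rceil$. With probability $1-o(1)$, uniformly in the vectors, every linear $g$ with

$$|g(\pi(j))|\ge k^{3/4}\ \text{ for all }j\le s,\qquad\mathrm{cost}_k(g)\le Mk/m$$

satisfies $|g(\pi(j))|>k^{1/8}$ for at least a fraction $(1-\varepsilon)k/(2m)$ of the ranks $j>k$.

Lemma 6.4 is the source of the sharp constant. We sample $Jm$ tokens and split them into $J$ layers by repeatedly removing a basis of maximum volume. A compression argument shows that each masked token forces about one large value of $g$ in every earlier layer. A random token has about $J/2$ earlier layers, which gives the fraction $k/(2m)$. Summing over $k<K$ gives the exponent $K^2/(4r)$.

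## 7 Conclusions and Limitations

The linear positional dimension in Wu and Cao's model is necessary for exact retrieval, but not for retrieval with high probability. In long contexts, a head of positional rank $r$ can select and mask about $\sqrt r$ neighbors, with optimal limiting success probability $e^{-\tau^2/4}$.

The lower bounds concern one head that produces one neighbor per step, under hard attention or teacher forcing. They do not cover extra heads, extra steps, free-running softmax at finite temperature, or models judged only on the final vote. The optimal construction has rank $r$ but positional dimension $2r-1$. If the dimension itself is limited to $r$ in the attention-only architecture, our bounds leave a gap between $e^{-\tau^2/2}$ and $e^{-\tau^2/4}$. We also do not know whether training can discover the levels used in Theorem 4.1.

## Appendix A. Proofs of Theorem 4.1 and Proposition 4.2

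Both proofs use the rollout induction of Wu and Cao. Suppose $V=\mathrm{diag}(0,1,I)$, $\alpha\to\infty$ and $W/\alpha\to W_0$. Suppose also that for each $k<K$, the vector $Z^{(k)\top}W_0q^{(k)}$ has its unique maximum at $h_{\pi(k+1)}$. If $\hat q^{(j)}\to q^{(j)}$ for $j\le k$, then the free-running logits divided by $\alpha$ converge to this vector. The softmax therefore concentrates on $h_{\pi(k+1)}$, and

$$\hat q^{(k+1)}\to q^{(k)}+Vh_{\pi(k+1)}=q^{(k+1)}.$$

It thus suffices to check the ideal logits. Write $U_i=\langle x_i,x_q\rangle$.

*Proof of Theorem 4.1.* At state $q^{(k)}$, the logit of $h_i$ divided by $\alpha$ is

$$U_i-3\sum_{j\le k}\mathbf 1\{\kappa_i=\kappa_{\pi(j)}\}\,\Lambda^{\nu_i-\nu_{\pi(j)}}.$$

This is at most $U_i$ for every $i$, and at most $-2$ for a retrieved token. The last positional coordinate makes the normalized logit of every state $q^{(j)}$ at most $-2$ as well.

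Let $\mathcal G$ be the event that no $j<j'\le K$ have both $\kappa_{\pi(j)}=\kappa_{\pi(j')}$ and $\nu_{\pi(j)}\le\nu_{\pi(j')}$. On $\mathcal G$, token $\pi(k+1)$ has normalized logit at least $U_{\pi(k+1)}-3K/\Lambda\ge U_{\pi(k+1)}-\gamma/2$. It is therefore the unique maximizer.

Condition on the levels and put $n_{j'}=|\{j<j':\nu_{\pi(j)}\le\nu_{\pi(j')}\}|$. Revealing the buckets in order gives

$$\mathbb P(\mathcal G\mid\nu)\ge\prod_{j\le K}\Big(1-\frac{n_j}{r-1}\Big)\ge\exp\Big(-\frac{\sum_jn_j}{r-1-K}\Big).$$

Since $\mathbb E\sum_jn_j=\binom K2\frac{1+1/L}2$, Jensen's inequality completes the proof. ∎

*Proof of Proposition 4.2.* Here $W_0=\mathrm{diag}(I_d,0,-2I)$. At state $q^{(k)}$, token $i$ has limiting logit $U_i-2|\{j\le k:\kappa_{\pi(j)}=\kappa_i\}|$. The state $q^{(0)}$ has logit $-1$, and later states have logit at most $-3$. If the bucket of $\pi(k+1)$ is new, this token is the unique maximizer, because $U_{\pi(k+1)}>-1$. The first $K$ buckets are distinct with probability $\prod_{k<K}(1-k/N_0)$, which proves part 1.

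For part 2, the bucket of $\pi(k+1)$ has already been used with probability at most $k/N_0$. Even then, the attention on $q^{(1)},\dots,q^{(k)}$ vanishes. Every other value vector is within distance $\sqrt6$ of $Vh_{\pi(k+1)}$, so the loss of this step has limit superior at most $3$. The losses are uniformly bounded, so we may take expectations and sum over $k$. ∎

## Appendix B. Proofs of Lemmas 6.1 and 6.2

We first record an estimate on caps. A cap of angle $\vartheta<\pi/2$ has measure $w\propto\int_0^\vartheta\sin^{d-2}\phi\,d\phi$. Since $\cos\phi\ge\cos\vartheta$ on this range, $w/(dw/d\vartheta)\le\tan\vartheta/(d-1)$. Hence the derivative of $\log\rho$ with respect to $\log w$ lies in $[0,1/(d-1)]$. Moreover $|u'(w)|\propto\rho(w)^{3-d}$ and $|3-d|\le d-1$. For $0<w\le\tilde w\le1/2$, it follows that

$$1\le\frac{\rho(\tilde w)}{\rho(w)}\le\frac{\tilde w}w,\qquad\frac w{\tilde w}\le\frac{|u'(\tilde w)|}{|u'(w)|}\le\frac{\tilde w}w.\tag{3}$$

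In both proofs we condition on $\mathcal F_k$ and write $t=t_k$, $\delta=\delta_k$, $b=b_k$ and $z=z_k$.

*Proof of Lemma 6.1.* Let $\alpha=\langle a_k,x_q\rangle$, and let $a$ be the projection of $a_k$ onto $x_q^\perp$. Then

$$\sigma_k(i)=\alpha u(w_i)+\rho(w_i)\langle a,\xi_i\rangle+by_i+\langle z,p_i\rangle .$$

Put $w_*=t+1/N$ and $\Delta=|u'(w_*)|/N$.

**Step 1: symmetrization.** Given $E_k$, let $(w,\xi,y,i)$ and $(w',\xi',y',i')$ describe the nearer and the farther token in $I_2$. The pair $(w,w')$ consists of two sorted independent uniform points of $I_2$. The pair $(i,i')$ is a uniform pair of distinct unretrieved indices. These two pairs and $\xi,\xi',y,y'$ are independent.

This law is invariant under the $32$ maps that change the signs of $\xi,\xi',y,y'$ and possibly swap $i$ with $i'$. With probability at least $1-32\delta>1/2$, none of the $32$ images lies in $\mathrm{Err}_k$. Choosing the least favorable images then gives

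$$\alpha\big(u(w)-u(w')\big)>\Xi:=|\langle z,p_i-p_{i'}\rangle|+\rho(w_*)|\langle a,\xi\rangle|+|b|,\tag{4}$$

$$\alpha u(w)+\langle z,p_i\rangle>\max_{j\le k}\sigma_k(\pi(j)).\tag{5}$$

In particular, $\alpha>0$.

**Step 2: small gaps.** By (3), the interval $u(I_2)$ has length at most $2\Delta$. For $0<\omega\le1$, cut it into at most $3/\omega$ pieces of length at most $\omega\Delta$. By Cauchy–Schwarz, two independent identically distributed points fall in the same piece with probability at least $\omega/3$. Since $\Xi$ is independent of $(w,w')$, and (4) fails with probability at most $32\delta$,

$$\mathbb E\min\{\Xi/(\alpha\Delta),1\}\le96\delta.\tag{6}$$

We have $\mathbb E\langle a,\xi\rangle^2=\|a\|^2/(d-1)$ and $\mathbb E\langle a,\xi\rangle^4\le3(\mathbb E\langle a,\xi\rangle^2)^2$. The Paley–Zygmund inequality gives $|\langle a,\xi\rangle|\ge\|a\|/\sqrt{2d}$ with probability at least $1/12$. As $1152\delta<1$, (6) yields

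$$\rho(w_*)\|a\|/\sqrt{2d}+|b|\le1152\,\delta\,\alpha\Delta .$$

Together with (3), this shows that

$$|\rho(w_i)\langle a,\xi_i\rangle+by_i|\le4000\sqrt d\,\delta\,\alpha\Delta\quad\text{for every token with }w_i\le2w_*.\tag{7}$$

**Step 3: the function $g$.** By Markov's inequality, the expectation in (6) conditional on $i$ is at most $192\delta$ for at least half of the unretrieved indices $i$. For more than half of these indices, (5) holds for some $w\in I_2$. Let $i_*$ be the smallest index with both properties, and define

$$g(i)=\langle z,p_{i_*}-p_i\rangle/(\alpha\Delta).$$

This function is linear and satisfies part 1.

For $j\le k$, (5) and (7) give

$$g(\pi(j))\ge\frac{u(w_{\pi(j)})-u(w_*)}\Delta-4000\sqrt d\,\delta .$$

By (3),

$$u(w_{\pi(j)})-u(w_*)\ge N\Delta\int_{w_{\pi(j)}}^{w_*}\frac w{w_*}\,dw\ge\frac{N\Delta}2\,(w_*-w_{\pi(j)}),$$

which proves part 2.

If $t\ge1/N$, then $w_*\in[t,2t]$, and (3) gives $|u'|\le2N\Delta$ on $[t,2t]$. Subtracting the two logits and applying (7) proves part 3. ∎

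*Proof of Lemma 6.2.* Let $\beta=\mathbb P(|\mathsf e_k|>1/4\mid\mathcal F_k)$. Let $E'$ be the event that one unretrieved token lies in $I_2$, one lies in $I_3$, and the rest lie beyond $I_3$. Its conditional probability is twice that of $E_k$.

Draw an instance given $E_k$, with nearer token $A$ and farther token $B$ in $I_2$. Let $A'$ be $A$ with its coordinate $w$ redrawn uniformly from $I_3$. The instance containing $A'$ has density at most $2$ with respect to the law given $E'$.

Consider six instances: the four labelings of $(A,B)$, and the two labelings of $B$ with $A'$ in place of $A$. Label flips preserve the laws. Hence the probability that one of the six has $|\mathsf e_k|>1/4$ is at most

$$4\beta/c_0+2\cdot2\beta/(2c_0)=6\beta/c_0 .$$

It remains to show that $\mathrm{Err}_k$ does not occur when all six are accurate.

The *weight* of a column is the exponential of its logit, and its *value* is the label coordinate of its image under $V$. Then $\mathsf e_k$ is the weighted mean of the values minus $y_{\pi(k+1)}$. Let $\omega_A^y=\omega_Ae^{by}$ and $\omega_B^y=\omega_Be^{by}$ be the weights of $A$ and $B$ with label $y$. Let $n_B^y$ be the weight of $B$ times its value, and let $\Omega$ be the total weight of all columns other than $A$ and $B$.

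In the two instances with $A'$, the target is the label of $B$. Clearing denominators and subtracting the two accuracy conditions gives

$$n_B^+-n_B^-\ge\tfrac34(\omega_B^++\omega_B^-+2\Omega).$$

In the two instances where $A$ has label $y$, the target is $y$ for either label of $B$. The same subtraction gives

$$n_B^+-n_B^-\le\omega_B^y-\omega_B^{-y}+\tfrac14(\omega_B^++\omega_B^-+2\omega_A^y+2\Omega).$$

Combining these inequalities, $\omega_A^y+\omega_B^y\ge3\omega_B^{-y}+2\Omega$. Choose $y$ with $by=-|b|$ to obtain

$$\omega_Ae^{-|b|}\ge2\omega_Be^{|b|}+2\Omega .$$

Thus $A$ has the strictly largest logit under every labeling, and so $\delta\le6\beta/c_0$. ∎

## Appendix C. Proofs of Lemmas 6.3 and 6.4

In both proofs we choose a size $n$ and set

$$S=\{\pi(1),\dots,\pi(s)\},\qquad X=S\cup\{\pi(k+1),\dots,\pi(k+n-s)\}.$$

Whether the conclusion of either lemma fails depends only on $\pi(1),\dots,\pi(k)$. When it fails, we fix a violating $g$ as a function of these indices. Given these indices, $X\setminus S$ is a uniform sample of the unretrieved ones. Given only $X$, the set $S$ is a uniform $s$-subset of $X$.

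*Proof of Lemma 6.3.* Take $n=C_0(m+s)$, with $C_0$ so large that $eC_0\,2^{-C_0/1600}\le1/1600$. Call $S$ *bad in $X$* if some linear $g$ satisfies

$$|g|\ge\zeta s\text{ on }S,\qquad\sum_{i\in X\setminus S}\min\{|g(i)|,1\}\le\zeta s/2 .$$

If the conclusion fails, Markov's inequality shows that $S$ is bad in $X$ with conditional probability at least $1/2$. It therefore suffices to prove that, for fixed $X$, the set $S$ is bad with probability at most $2\cdot400^{-s}$.

For $T\subseteq X$, let $U(T)$ be the set of $i\in X$ such that $v_i$ is not a combination of $(v_j)_{j\in T}$ with coefficients in $[-1,1]$. Let $R$ be a uniformly random subset of $X$, independent of $S$. Choose $T\subseteq R$ to index a basis of maximum volume for the span of $(v_i)_{i\in R}$. Cramer's rule gives $R\cap U(T)=\emptyset$. A union bound over the sets of at most $m$ indices now gives

$$\mathbb P\big(|U(T)|\ge n/1600\big)\le\tbinom n{\le m+s}2^{-n/1600}\le1600^{-s}.$$

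Since $S$ is independent of $T$, it follows that $\mathbb P(S\subseteq U(T))\le2\cdot1600^{-s}$.

Suppose $S$ is bad, with witness $g$. The set $S\cup\{i\in X:|g(i)|\ge1\}$ has at most $2s$ elements, so $R$ misses it with probability at least $4^{-s}$. In that case $\sum_{j\in T}|g(j)|\le\zeta s/2$, which forces $S\subseteq U(T)$. Hence

$$4^{-s}\,\mathbb P(S\text{ is bad})\le2\cdot1600^{-s}.\qquad∎$$

*Proof of Lemma 6.4.* Put $J=\lceil16/\varepsilon\rceil$, $n=Jm$ and $\lambda=k^{1/8}$.

**Step 1: reduction to $X$.** Call $S$ *bad in $X$* if there are a set $Q\subseteq X$ and a linear $g$ such that

$$|Q|\le(1-\tfrac\varepsilon2)\tfrac{Jk}2+k,\qquad g(i)^2>\lambda\sum_{j\in X\setminus Q}g(j)^2\quad\text{for all }i\in S.\tag{8}$$

Suppose the conclusion fails for $g$, and take $Q=\{i\in X:|g(i)|>\lambda\}$. Markov's inequality gives two bounds.

- With conditional probability at least $\varepsilon/2$, we have $|Q\setminus S|\le(1-\varepsilon/2)Jk/2$.
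- With conditional probability at least $1-\varepsilon/4$, we have $\sum_{X\setminus S}\min\{|g|,1\}\le4MJk/\varepsilon$.

When both hold, $\lambda\sum_{X\setminus Q}g^2\le4\lambda^3MJk/\varepsilon<k^{3/2}$ for large $k$, so (8) holds. It therefore suffices to show that $\mathbb P(S\text{ is bad})=o(1)$, uniformly over fixed $X$.

The inequalities on $g$ in (8) are strict, and there are finitely many sets $S$. Every bad set thus stays bad under a small perturbation of the vectors. We may consequently assume that any $m$ of the vectors are linearly independent.

**Step 2: layers.** For $l=1,\dots,J$, let $B_l$ be an $m$-subset of $X\setminus(B_1\cup\dots\cup B_{l-1})$ with the largest absolute determinant. Put $Y_l=B_{l+1}\cup\dots\cup B_J$.

The sum $\sum_l|S\cap Y_l|$ has mean $s(J-1)/2$ and variance at most $sJ^2$. It is therefore at least $k(J-2)/2$ with probability $1-o(1)$. If this holds and $S$ is bad, then

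$$\sum_{l=1}^J\big(|S\cap Y_l|-|Q\cap B_l|\big)\ge k(\varepsilon J/4-2)\ge\varepsilon Jk/8 .$$

Hence there are $l<J$ and $1\le h\le k$ for which the following event occurs:

$$\mathcal B_{l,h}:\quad|S\cap Y_l|=h,\ \text{ and (8) has a witness with }|Q\cap B_l|\le h-\varepsilon k/8 .$$

Fix $l$ and $h$, and write $B=B_l$ and $Y=Y_l$.

**Step 3: compression.** Fix $D\subseteq B$. For $T\subseteq Y$, define

$$\Gamma(T)=\sum_{i\in(B\setminus D)\cup T}v_iv_i^\top,\qquad U(T)=\{i\in Y:v_iv_i^\top\not\preceq\lambda\Gamma(T)\}.$$

We claim that every $R\subseteq Y$ contains a set $T$ with

$$R\cap U(T)=\emptyset,\qquad|T|\le|D|+3n/\log_2(1+\lambda).\tag{9}$$

If $|R|\le|D|$, take $T=R$. Otherwise, change coordinates so that $B$ indexes the standard basis. Consider the matrix with rows $(v_i)_{i\in R}$. Each of its square minors is, up to sign, the determinant of an $m$-subset of $B\cup Y$. By the choice of $B$, all these minors have absolute value at most $1$.

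Choose $T_0\subseteq R$ of size $|D|$ to maximize the absolute value $\Delta_0$ of the minor with rows $T_0$ and columns $D$, where an empty minor equals $1$. Then $\det\Gamma(T_0)=\Delta_0^2>0$.

The determinant of any $m$-subset of $(B\setminus D)\cup R$ is, up to sign, a minor whose columns include $D$. Laplace expansion along the columns $D$ bounds it by $2^m\Delta_0$. The Cauchy–Binet formula then gives

$$\det\Gamma(R)\le2^n4^m\Delta_0^2\le8^n\det\Gamma(T_0).$$

Starting from $T=T_0$, add one element of $R\cap U(T)$ for as long as one exists. Such an element has $v_i^\top\Gamma(T)^{-1}v_i>\lambda$, so adding it multiplies the determinant by more than $1+\lambda$. This proves (9).

**Step 4: sampling.** Choose a constant $\mu\in(0,1/3)$, depending only on $\varepsilon$, so small that

$$2^J\mu^{\varepsilon/16}\le\tfrac12,\qquad3\mu\log\frac{eJ}{3\mu}-\mu^{1-\varepsilon/16}\log2\le-\mu .$$

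Let $D$ contain each element of $B$ independently with probability $\mu$, and let $R$ be a uniformly random subset of $Y$. Take $D$, $R$ and $S$ independent. Let $T=T(D,R)$ satisfy (9), and write $U=U(T)$.

By the Chernoff bound, $|D|\le2\mu m$ except with probability $e^{-\mu m/3}$. For such $D$ and large $k$, (9) gives $|T|\le3\mu m$. A union bound over $T$ then yields

$$\mathbb P\big(|U|>\mu^{1-\varepsilon/16}m\mid D\big)\le\tbinom n{\le3\mu m}\,2^{-\mu^{1-\varepsilon/16}m}\le e^{-\mu m}.$$

Since $|Y|\ge m$ and $S$ is independent of $U$,

$$\mathbb P\big(|S\cap Y|=h,\ S\cap Y\subseteq U\big)\le\mu^{(1-\varepsilon/16)h}+2e^{-\mu m/3}.\tag{10}$$

Now fix $S$ in $\mathcal B_{l,h}$, with witness $(Q,g)$. Since $|Q|\le Jk$, with probability at least $\mu^{h-\varepsilon k/8}2^{-Jk}$ we have both $D\supseteq Q\cap B$ and $R\cap Q=\emptyset$. In that case $(B\setminus D)\cup T\subseteq X\setminus Q$. Every $i\in Y\setminus U$ then satisfies $g(i)^2\le\lambda\sum_{X\setminus Q}g^2$, so (8) forces $S\cap Y\subseteq U$.

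Comparing with (10), and using $h\le k=o(m)$,

$$\mathbb P(\mathcal B_{l,h})\le\big(2^J\mu^{\varepsilon/16}\big)^k+2\,(2^J/\mu)^ke^{-\mu m/3}\le2^{1-k}$$

for large $k$. There are at most $Jk$ pairs $(l,h)$, so the total probability is $o(1)$. ∎

## Appendix D. Proofs of Proposition 3.3 and Theorem 5.1

We use three elementary facts. First, if events $A_j$ and a filtration $(\mathcal H_j)$ satisfy $A_j\in\mathcal H_{j+1}$, then repeated use of $(1-f)e^f\le1$ gives

$$\mathbb E\Big[\mathbf 1\{\text{no }A_j\text{ occurs}\}\,\exp\Big(\sum_j\mathbb P(A_j\mid\mathcal H_j)\Big)\Big]\le1.\tag{11}$$

Second, the Chernoff bound gives $\mathbb P(t_k>1/8)\le e^{-N/64}$ for $k\le N/16$.

Third, for $s<k$, the difference $t_k-t_s$ has the law of the $(k-s)$-th uniform order statistic. Hence, for $\omega>0$,

$$\mathbb P\big(N(t_k-t_s)\le\omega\big)\le\tbinom N{k-s}(\omega/N)^{k-s}\le\Big(\frac{e\omega}{k-s}\Big)^{k-s}.\tag{12}$$

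Lemmas 6.3 and 6.4 are always applied conditionally on the encodings.

*Proof of Proposition 3.3.* Since $m\le N-1$, the vectors $v_i$ are linearly dependent. Dividing a dependence by its largest coefficient gives an index $i_0$, determined by the encodings, with $|g(i_0)|\le\sum_{i\ne i_0}|g(i)|$ for all linear $g$.

With probability at least $1/(2N)$, we have $\pi(1)=i_0$ and $t_1\le1/8$. Suppose that on this event $\delta_1\le1/(16000(N+\sqrt d))$. Lemma 6.1 then gives $g(i_0)>1/4$ and $\sum_{i\ne i_0}\min\{|g(i)|,1\}<1/4$, a contradiction. Both claims now follow from (2) and Lemma 6.2. ∎

*Proof of Theorem 5.1.* For $1\le k<K$, put $s=\lceil k/2\rceil$ and $\zeta=10^{-6}$. Let $\mathcal G_k\in\mathcal F_k$ be the event that the following three conditions hold:

- $t_k\le1/8$;
- $1+N(t_k-t_s)\ge4\zeta s$;
- the conclusion of Lemma 6.3 holds.

If $C$ is large enough, each condition fails with probability at most $100^{-s}$. For the second condition this is trivial when $k=1$, and otherwise follows from (12), since $k-s\ge s/2$.

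On $\mathcal G_k$ we must have

$$\delta_k>\min\Big\{\frac1{4000},\ \frac{\zeta s}{4000\sqrt d},\ \frac{\zeta s}{768\,C_0(m+s)}\Big\}\ge\frac{c_1k}{r+\sqrt d+K}.\tag{13}$$

Otherwise, Lemma 6.1 would give a linear $g$ with $g(\pi(j))\ge\zeta s$ for $j\le s$ and a cost that contradicts Lemma 6.3. Part 2 follows by summing Lemma 6.2 over $k$, because $\mathbb P(\mathcal G_k)\ge0.97$ and $\mathcal L_K\ge\frac1{32}\sum_k\mathbb P(|\mathsf e_k|>1/4)$.

For part 1, use only the indices $k\equiv K-1\pmod 2$ with $(K-1)/2\le k\le K-1$. There are at least $K/4$ of them, each at least $K/4$. Their values of $s$ are distinct, and the smallest, $s_0$, is at least $\max\{1,K/8\}$. Hence all their events $\mathcal G_k$ hold except with probability at most $30^{-s_0}$. When they all hold, (2) and (13) give

$$\sum_k\mathbb P(\mathrm{Err}_k\mid\mathcal F_k)\ge\omega:=c_2\chi,$$

where we may take $c_2\le1/4$.

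Since $\mathrm{Err}_k\in\mathcal F_{k+2}$, inequality (11) applies along these indices. It yields

$$\mathbb P(\text{success})\le e^{-\omega}+(1-e^{-\omega})\,30^{-s_0}.$$

As $\chi\le K$, we have $\omega/2\le s_0$, so $30^{-s_0}\le1/(1+e^{\omega/2})$. The right side is therefore at most $e^{-\omega/2}$. ∎

*Proof of (1).* If $N<4C$ or $r>N/(2C)$, then already $r+\sqrt d=\Omega(N)$. Otherwise apply Theorem 5.1 to the first $K'=\min\{K,\lfloor N/(2C)\rfloor\}$ steps. For $\varepsilon\le1/2$, it gives $r+\sqrt d+K'\ge cK'^2/(2\varepsilon)$. If also $\varepsilon\le c/4$, then $r+\sqrt d\ge cK'^2/(4\varepsilon)$, which implies (1). ∎

## Appendix E. Proof of Theorem 5.2

To see that the limit is attained, apply Theorem 4.1 with $L=K$ and let $\gamma\downarrow0$. Distances are almost surely distinct, so $\liminf P^*\ge e^{-\tau^2/4}$.

For the converse, consider any sequence of chains. Fix $\varepsilon\in(0,1/7)$, put $\ell=\lceil1/\varepsilon\rceil$, and choose $M_0$ with $2e^{-c_0M_0\varepsilon/2}\le\varepsilon$. For $\varepsilon K\le k<K$ we have $k/m=\Theta(1/K)$. We can therefore fix $M\ge1$ with $192M_0/K\le Mk/m$ for all these $k$ and all large $r$. All estimates below are uniform over this range of $k$.

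**Step 1: most steps have a good penalty function.** Call $k$ in this range *regular* if, with $s=k-\lceil k^{7/8}\rceil$, we have $t_k\le1/8$, $N(t_k-t_s)\ge4k^{3/4}$, and the conclusion of Lemma 6.4. This event is in $\mathcal F_k$. It has probability $1-o(1)$ by Lemma 6.4 and the facts in Appendix D. So, with probability $1-o(1)$, at most $\varepsilon K$ indices are not regular.

Call a regular $k$ *quiet* if $\delta_k\le M_0/K$. If more than $\varepsilon K$ regular indices are not quiet, then by (2), one parity class has

$$\sum_k\mathbb P(\mathrm{Err}_k\mid\mathcal F_k)\ge c_0M_0\varepsilon/2 .$$

By (11), this and success occur together with probability at most $\varepsilon$. Let $\mathcal Q$ be the event that all but at most $2\varepsilon K$ indices in the range are quiet. We have shown that

$$\mathbb P(\text{success},\ \mathcal Q^c)\le\varepsilon+o(1).\tag{14}$$

For quiet $k$, let $g_k$ be the function from Lemma 6.1. Note that $\sqrt d\,\delta_k=o(1)$, because $d=o(r)$. Define

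$$H_k^\pm=\{i\notin\{\pi(1),\dots,\pi(k)\}:\ \pm g_k(i)>k^{1/8}\},\qquad H_k=H_k^+\cup H_k^- .$$

For all other integers $k$, let these sets be empty. For quiet $k$, Lemmas 6.1 and 6.4 give

$$(1-\varepsilon)\frac k{2m}\le\frac{|H_k|}{N-k}\le\mathrm{cost}_k(g_k)=O(1/K).$$

On $\mathcal Q$, the quiet indices sum to at least $\binom K2-3\varepsilon K^2$. Therefore

$$\frac1N\sum_k|H_k|\ge(1-7\varepsilon)\frac{\tau^2}4-o(1)\quad\text{on }\mathcal Q.\tag{15}$$

**Step 2: large penalties cause errors.** Fix a quiet $k$ and condition on $\mathcal F_k$. By Markov's inequality,

$$t_{k+\ell+1}\le t_k+k^{1/8}/(8N)\tag{16}$$

except with probability $O(k^{-1/8})$. This event is independent of the order of the unretrieved indices. Regularity gives $Nt_k\ge4k^{3/4}$, so part 3 of Lemma 6.1 applies under (16). If step $k+1$ is also correct, then

$$g_k(\pi(k+1))-g_k(\pi(k+j))\le k^{1/8}/4+o(1),\qquad2\le j\le\ell+1 .$$

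Under these conditions, $\pi(k+1)\in H_k^+$ forces $|g_k(\pi(k+2))|\ge1$. Similarly, $\pi(k+j)\in H_k^-$ forces $|g_k(\pi(k+1))|\ge1$.

Only an $O(1/K)$ fraction of the unretrieved indices have $|g_k|\ge1$. Consider the event that step $k+1$ is correct although $\pi(k+1)\in H_k^+$, or although $\pi(k+j)\in H_k^-$ for some $2\le j\le\ell+1$. Its conditional probability is at most

$$O(1/K)\,\big(O(1/K)+O(k^{-1/8})\big)=o(1/K).$$

For $0\le k<K+\ell$, define

$$F_k=H_k^+\cup H_{k-1}^-\cup\dots\cup H_{k-\ell}^-,\qquad A_k=\{\pi(k+1)\in F_k\}.$$

The set $F_k$ is $\mathcal F_k$-measurable, and $A_k\in\mathcal F_{k+1}$. Summing the preceding bound over $k$ gives

$$\mathbb P(\text{success, and some }A_k\text{ occurs})=o(1).\tag{17}$$

**Step 3: overlaps lose little.** Let $\Phi_k=H_k^-\setminus(H_{k-1}^-\cup\dots\cup H_{k-\ell}^-)$. The sets $\Phi_{k-1},\dots,\Phi_{k-\ell}$ are disjoint subsets of $F_k$, so $\ell\sum_k|\Phi_k|\le\sum_k|F_k|$. Since $H_k\subseteq F_k\cup\Phi_k$,

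$$\sum_k|H_k|\le(1+\varepsilon)\sum_k|F_k|.$$

At most $\ell$ elements of $F_k$ are among the first $k$ neighbors. Thus $\mathbb P(A_k\mid\mathcal F_k)\ge(|F_k|-\ell)/N$. Using (15) and $K/N\to0$, we obtain

$$\sum_k\mathbb P(A_k\mid\mathcal F_k)\ge\frac{1-7\varepsilon}{1+\varepsilon}\cdot\frac{\tau^2}4-o(1)\quad\text{on }\mathcal Q.$$

Apply (11) to the events $A_k$, and add (14) and (17). This gives

$$\limsup\mathbb P(\text{success})\le\varepsilon+\exp\Big(-\frac{1-7\varepsilon}{1+\varepsilon}\cdot\frac{\tau^2}4\Big).$$

Letting $\varepsilon\downarrow0$ completes the proof. ∎

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Agarwal, M., Agrawal, V., Basu, S., Garg, A. and Shiragur, K. (2026). Retrieval needs multivectors: An exponential separation. arXiv:2608.21494.
- Amsel, N., Yehudai, G. and Bruna, J. (2024). On the benefits of rank in attention layers. arXiv:2407.16153.
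- Awerbuch, B. and Kleinberg, R. (2004). Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*.
- Bloom, B. H. (1970). Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM* 13.
- Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.
- Feng, G., Zhang, B., Gu, Y., Ye, H., He, D. and Wang, L. (2023). Towards revealing the mystery behind chain of thought: A theoretical perspective. *NeurIPS*.
- Guo, A., Huang, T., Yang, C. and Li, Z. (2026). Copying under repetition: From prefix matching to position hashing. arXiv:2610.26722.
- Huang, J., Wang, Z. and Lee, J. D. (2025). Transformers learn to implement multi-step gradient descent with chain of thought. *ICLR*.
- Khanna, S., Putterman, A. and Sudan, M. (2024). Code sparsification and its applications. *SODA*.
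- Li, Z., Cao, Y., Gao, C., He, Y., Liu, H., Klusowski, J. M., Fan, J. and Wang, M. (2024). One-layer transformer provably learns one-nearest neighbor in context. *NeurIPS*. arXiv:2411.10830.
- Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, UC Santa Cruz.
- Merrill, W. and Sabharwal, A. (2024). The expressive power of transformers with chain of thought. *ICLR*.
- Nagamochi, H. and Ibaraki, T. (1992). A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph. *Algorithmica* 7.
- Plötz, T. and Roth, S. (2018). Neural nearest neighbors networks. *NeurIPS*.
- Sanford, C., Hsu, D. and Telgarsky, M. (2023). Representational strengths and limitations of transformers. *NeurIPS*.
- Wang, Z., Wei, S., Hsu, D. and Lee, J. D. (2024). Transformers provably learn sparse token selection while fully-connected nets cannot. *ICML*. arXiv:2406.06893.
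- Weller, O., Boratko, M., Naim, I. and Lee, J. (2025). On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.
- Wu, L. and Cao, Y. (2026). One-layer transformers provably learn in-context K-nearest neighbor prediction with chain-of-thought. arXiv:2610.16798.
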